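# A sharp randomness threshold for efficient bandit learning of linear functions, assuming LWE or LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear functions from $GF(q)^n$ to $GF(q)$ are extremal for the price of bandit feedback in mistake-bounded multiclass learning. Given unlimited time, a deterministic algorithm learns them from bandit feedback with at most $nq\ln q$ mistakes. We determine how much randomness a polynomial-time algorithm needs when the adversary sees the coins tossed in earlier rounds. Assuming that learning with errors (LWE) is hard, for primes $q=n^{\Theta(1)}$, an expected

$$(1\pm o(1))\,nq\log_2 q$$

coin tosses are necessary and sufficient for a polynomial mistake bound. The same holds for growing, polynomially bounded powers of two, if learning parity with noise (LPN) is hard at some inverse-polynomial noise rate.

For fixed $q=2^r\ge 4$, assume that LPN in dimension $d$ is hard at noise rate $d^{-\alpha}$ for every $\alpha\in(0,1)$. Then the best polynomial-time mistake bound is $n^{r\pm o(1)}$ with anywhere from zero to $(1-\epsilon)nqr$ coins, and it drops to $O(n)$ at $nqr$ coins. We also show that, under LWE, strongly separable multiclass linear classification has no efficient deterministic bandit algorithm with a polynomial mistake bound.

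**Keywords:** Mistake bounds, bandit feedback, derandomization, computational complexity.

## 1. Introduction

In mistake-bounded learning (Littlestone, 1988), an adversary picks a target $f$ from a known class $F$ of functions from $X$ to a finite set $Y$. In round $t$, the algorithm is shown $x_t\in X$ and outputs $\hat y_t\in Y$. It is then told

- the value $f(x_t)$, in the *standard model*, or
- only whether $\hat y_t=f(x_t)$, in the *bandit model*.

For deterministic algorithms, Long (2017) proved that the optimal mistake bounds satisfy

$$\mathrm{opt}_{\mathrm{bandit}}(F)\le(1+o(1))(|Y|\ln|Y|)\,\mathrm{opt}_{\mathrm{std}}(F), \tag{1}$$

and that the classes $F_L(q,n)$ of linear functions on $GF(q)^n$ make this tight. The algorithm behind (1) keeps exponentially many copies of a standard-model learner. This leaves open what bandit feedback costs an efficient algorithm.

For $F_L(q,n)$, Gaussian elimination makes at most $n$ mistakes in the standard model. There is also a simple randomized bandit algorithm: use linearity when the confirmed labels determine $f(x_t)$, and guess uniformly otherwise. It makes about $nq$ mistakes and tosses about $nq\log_2q$ coins. By (1), an algorithm with unlimited time can give up all of these coins and lose only a factor of $\ln q$.

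This paper shows that, under the assumptions listed in the abstract, an efficient algorithm cannot give up even a small constant fraction of them. If it tosses at most

$$(1-\epsilon)\,nq\log_2q$$

coins in expectation, then an adversary who sees its past coins can, with constant probability, make it wrong in all but $n$ of the first $T$ rounds. For the growing fields that we treat, $T$ may be any polynomial in $n$. For fixed $q=2^r\ge4$, it may be $n^{r-\delta}$ for any $\delta>0$, and the exponent $r$ is the best possible.

Deterministic algorithms have no coins to hide, so for them these bounds hold in the usual bandit model. Under either assumption, (1) therefore has no polynomial-time deterministic version, even if its right-hand side is replaced by an arbitrary polynomial in $|Y|$ and $\mathrm{opt}_{\mathrm{std}}(F)$. Some assumption is needed for this conclusion. If $\mathrm P=\mathrm{NP}$, approximate counting (Stockmeyer, 1983) gives an efficient approximate plurality vote over $F_L(q,n)$.

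**Previous work.** Bound (1) sharpens a result of Auer and Long (1999), and Geneson (2021) repaired a step in the matching lower bound. Filmus et al. (2024) showed that the worst-case price for randomized algorithms is $\Theta(|Y|)$. Chase and Mehalel (2024) showed that randomness is not needed for learnability in apple tasting. These bounds place no limit on running time.

Geneson et al. (2025) studied caps on the arithmetic operations per round. Li (2026) separated deterministic from randomized online learners by the number of calls to an optimization oracle. Beygelzimer et al. (2019) gave an efficient randomized bandit algorithm for strongly separable data. They also proved NP-hardness of a consistency problem for linear classifiers, whereas our bounds apply to arbitrary prediction rules. Cryptographic separations between learning models include those of Blum (1994) and Golowich et al. (2024). Adversaries who see past coins are called *white-box* in the streaming literature (Ajtai et al., 2022).

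Our proofs build on several earlier ideas. Golowich et al. (2024) reshape LPN noise by solving a linear system. Pietrzak (2012) embeds a short unknown secret in a longer, partly known one. Lemma 6 is related to the leakage resilience of random subspaces (Brakerski et al., 2010). Lemma 12 is an online form of the linearization used for random disequations and structured noise (Friedl et al., 2003; Ivanyos, 2008; Arora and Ge, 2011).

## 2. Preliminaries and main results

### 2.1 Definitions

Write $\mathbb F=GF(q)$, and let $F_L(q,n)$ consist of the functions $f_{\mathbf a}(\mathbf x)=\mathbf a\cdot\mathbf x$ for $\mathbf a\in\mathbb F^n$. Throughout, $q=q(n)\le n^{O(1)}$ and $\log$ has base 2. Asymptotic notation refers to $n\to\infty$ unless stated otherwise.

An algorithm may toss fair coins between receiving $\mathbf x_t$ and predicting. It may decide adaptively how many to toss. An *adversary* fixes the target at the start and chooses each $\mathbf x_t$, possibly at random. It knows the algorithm and all earlier rounds, including their coins, but not the coins of round $t$.

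The *mistake bound* of an algorithm is the supremum, over adversaries, of its expected total number of mistakes. Its *coin bound* is the same supremum for the total number of coins. The algorithm is *stalled for $T$ rounds* if fewer than $n$ of its first $T$ predictions are correct.

An algorithm runs in *polynomial time* if round $t$ takes time polynomial in $n$ and $t$. Our lower bounds also allow advice of polynomial length. By adding a clock, we may assume that the algorithm outputs a label within its time limit even when the feedback is consistent with no target.

### 2.2 The assumptions

Let $\chi$ be a distribution on $\mathbb F$. To generate *$\chi$-samples in dimension $d$*, choose a uniform $\mathbf s\in\mathbb F^d$ once. Then output independent pairs $(\mathbf u,\mathbf s\cdot\mathbf u-e)$, where $\mathbf u\in\mathbb F^d$ is uniform and $e\sim\chi$ is independent of it. The samples are *pseudorandom* if circuits of size polynomial in $d$ distinguish them from uniform pairs only with advantage $o(1)$ as $d\to\infty$.

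- **LWE.** For every sequence of primes $q$ with $d^3\le q\le d^{O(1)}$, the samples are pseudorandom when $\chi$ is the normal distribution with mean 0 and variance $d$, rounded to an integer and reduced mod $q$.
- **LPN($\alpha$)**, for $0<\alpha<1$. The samples are pseudorandom when $q=2$ and $\chi(1)=1/\lceil d^\alpha\rceil$.

Regev (2009) derived LWE from the worst-case quantum hardness of approximating lattice problems within polynomial factors. LPN was proposed as a cryptographic assumption by Blum et al. (1993). Noise rate $d^{-1/2}$ was used by Alekhnovich (2003), and rates as low as $(\log^2d)/d$ by Brakerski et al. (2018).

### 2.3 Results

Our main result concerns growing fields.

**Theorem 1** *Suppose that either*

*(a) LWE holds, and $q=n^{\Theta(1)}$ is prime, or*

*(b) LPN($\alpha$) holds for some $\alpha\in(0,1)$, and $q\le n^{O(1)}$ is a power of two tending to infinity.*

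*Fix a polynomial-time bandit algorithm for $F_L(q,n)$, a constant $\epsilon\in(0,1)$ and a polynomial $T=T(n)$. For all large $n$, if the coin bound is at most $(1-\epsilon)nq\log q$, then some adversary stalls the algorithm for $T$ rounds with probability at least $\epsilon/2$. Hence, in polynomial time, a polynomial mistake bound requires a coin bound of at least $(1-o(1))nq\log q$.*

*For the same $q$, without any hardness assumption, a polynomial-time algorithm has coin bound $(1+o(1))nq\log q$ and mistake bound $(1+o(1))nq$.*

For fixed fields of characteristic two, we also determine the exponent of the mistake bound below the threshold.

**Theorem 2** *Suppose that LPN($\alpha$) holds for every $\alpha\in(0,1)$. Fix $q=2^r\ge4$, a polynomial-time bandit algorithm for $F_L(q,n)$, and constants $\epsilon,\delta\in(0,1)$. For all large $n$, if the coin bound is at most $(1-\epsilon)nqr$, then some adversary stalls the algorithm for $\lfloor n^{r-\delta}\rfloor$ rounds with probability at least $\epsilon/2$. In particular, its mistake bound is $\Omega(n^{r-\delta})$.*

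*Without any hardness assumption, a deterministic polynomial-time algorithm makes at most $(n+1)^r$ mistakes. A polynomial-time algorithm with coin bound at most $nqr$ has mistake bound at most $n(q-1)$.*

Examples in the unit ball of $\mathbb R^m$ with $k$ labels are *strongly separable with margin $\sigma$* if there are vectors $\mathbf w_y$ with $\sum_y\|\mathbf w_y\|^2\le1$ such that $\mathbf w_y\cdot\mathbf x\ge\sigma/2$ when $y$ is the label of $\mathbf x$, and $\mathbf w_y\cdot\mathbf x\le-\sigma/2$ otherwise. On such data, the efficient randomized algorithm of Beygelzimer et al. (2019) makes $O(k/\sigma^2)$ mistakes in expectation.

**Corollary 3** *If LWE holds, no deterministic bandit algorithm for strongly separable examples has both a mistake bound polynomial in $m$, $k$ and $1/\sigma$, and a running time polynomial in these parameters and the length of its input so far.*

## 3. Lower bounds

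Our adversary uses rejection sampling to find instances whose labels the algorithm is unlikely to predict. We will show that the target then behaves like a random function until the algorithm has been right almost $n$ times.

The proof simulates the interaction using only noisy samples, although the feedback must be exact. To simulate "no", we reshape the noise so that it gives no mass to the prediction. To simulate "yes", we draw from a hidden subspace on which the target is known. The first three lemmas provide these tools.

For $b,c\in\mathbb F$ with $c\ne0$, let $\chi_{c,b}$ be the distribution of $b+ce$ for $e\sim\chi$. Call a function $g:\mathbb F\to[0,\infty)$ *$\chi$-representable* if

$$g=\sum_{c\neq 0,\;b}\omega(c,b)\,\chi_{c,b}\qquad\text{for some }\omega\ge0. \tag{2}$$

**Lemma 4** *Suppose that $\chi$ is supported on $K$ points, and that $S\subseteq\mathbb F$ is nonempty with $K^2|S|<q-1$. Then the indicator function of $\mathbb F\setminus S$ is $\chi$-representable.*

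**Proof:** See Appendix A. ∎

**Lemma 5** *Fix $q$ and $\tau>0$. Suppose that $\chi(\zeta)=0$ for some $\zeta\ne0$, and that $\chi(0)$ is close enough to 1 in terms of $q$ and $\tau$. Then every $g$ that vanishes at one point and takes values in $[\tau,1]$ elsewhere is $\chi$-representable.*

**Proof:** Let $g(y)=0$. For each $b\ne y$, let $P_b=\chi_{c,b}$ with $c=(y-b)/\zeta$. Then $P_b(y)=0$ and $P_b(b)=\chi(0)$. So the $P_b$ are the rows of a stochastic matrix $P$ on $\mathbb F\setminus\{y\}$, which tends to the identity as $\chi(0)\to1$. When $\chi(0)$ is close enough to 1, the weights $gP^{-1}$ exist and are entrywise within $\tau$ of $g$. They are therefore nonnegative. ∎

**Lemma 6** *Let $\Lambda$ be a finite-dimensional vector space over $\mathbb F$, let $\Gamma$ be a uniformly random $D$-dimensional subspace, and let $J\le D$. An observer makes at most $Q$ tests. In each, it chooses $\phi:\Lambda\to[0,1]$ based on what it has seen. A fresh point $w$ is drawn and is shown to it with probability $\phi(w)$. The observer stops once $J$ points have been shown.*

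*The observer's view when all points are uniform on $\Gamma$ is within total variation distance $2Qq^{-(D-J)/2}$ of its view when they are uniform on $\Lambda$.*

**Proof:** See Appendix B. ∎

Fix a polynomial-time algorithm $A$. A *rule* is a polynomial-time procedure that maps the state of $A$ and an instance $\mathbf x$ to a distribution $\nu$ on $\mathbb F$ with rational probabilities. The rule is *$\chi$-compatible* if, for every state, every $\mathbf x$, and every prediction $y$ that $A$ can then make, the function

$$g_y(z)=\nu(z)\,1_{z\ne y}$$

is $\chi$-representable.

Given a rule and a subspace $\Lambda\subseteq\mathbb F^n\times\mathbb F$, consider a game made of *trials*. In each trial:

- a pair $(\mathbf x,z)$ is drawn uniformly from $\Lambda$, and the rule is applied to $\mathbf x$ to get $\nu$;
- with probability $\nu(z)/(2(q-1))$, a round takes place, in which $A$ receives $\mathbf x$, tosses its coins, predicts, and is told whether its prediction equals $z$;
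- otherwise, the pair is discarded.

The game ends after $T$ rounds, $J$ correct predictions or $Q$ trials, whichever comes first. Its *transcript* lists the instance, coins and feedback of each round.

In the *real game*, $\Lambda$ is the graph of $f_{\mathbf a}$ for a uniformly random $\mathbf a$. For each $\mathbf a$, this defines a legal adversary. In the *ideal game*, $\Lambda=\mathbb F^{n+1}$.

**Lemma 7** *Let $1\le d<n/2$ and $J=n-2d$, and let $T,Q\le n^{O(1)}$. Suppose that the probabilities of $\chi$ are rationals of polynomial length, and that the rule is $\chi$-compatible. There is a randomized polynomial-time simulator that takes $Q$ pairs from $\mathbb F^d\times\mathbb F$ and outputs a transcript. Its output is within total variation distance $3Qq^{-d/2}$ of*

- *the transcript of the real game, if the pairs are $\chi$-samples, and*
- *the transcript of the ideal game, if the pairs are uniform.*

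We treat sampling with rational probabilities as exact. Implementing it in a circuit adds an exponentially small error.

**Proof:** The simulator chooses a uniform invertible $n\times n$ matrix $G$ and a uniform $\mathbf s''\in\mathbb F^{n-d}$. It extends each input pair $(\mathbf u',v')$, using a fresh uniform $\mathbf u''\in\mathbb F^{n-d}$, to

$$(\mathbf u,v)=\big(G(\mathbf u',\mathbf u''),\;v'+\mathbf s''\cdot\mathbf u''\big).$$

It also forms the subspace

$$\Gamma=\big\{\big(G(\mathbf 0,\mathbf u''),\;\mathbf s''\cdot\mathbf u''\big):\mathbf u''\in\mathbb F^{n-d}\big\}.$$

Suppose that the inputs are $\chi$-samples with secret $\mathbf s$. Define $\mathbf a$ by $\mathbf a\cdot G(\mathbf u',\mathbf u'')=\mathbf s\cdot\mathbf u'+\mathbf s''\cdot\mathbf u''$, and let $\Lambda$ be the graph of $f_{\mathbf a}$. Then $\mathbf a$ is uniform and independent of $G$. Given $\mathbf a$, the extended pairs are $\chi$-samples with secret $\mathbf a$, and $\Gamma$ is an independent uniform $(n-d)$-dimensional subspace of $\Lambda$.

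Suppose instead that the inputs are uniform, and let $\Lambda=\mathbb F^{n+1}$. The extended pairs are then uniform and independent of $\Gamma$. Also, $\Gamma$ is uniform among the $(n-d)$-dimensional subspaces of $\Lambda$ that omit $(\mathbf 0,1)$. Dropping this restriction changes its distribution by at most $q^{-d}$.

In each trial, the simulator does one of the following, each with probability $1/2$.

- *Attempt a "no".* Take the next pair $(\mathbf u,v)$, draw a uniform $c\ne0$, and set $\mathbf x=c\mathbf u$ and $b=cv$. Run a copy of $A$ on $\mathbf x$ with fresh coins, obtaining $y$. Find weights $\omega$ satisfying (2) for $g_y$ with a deterministic linear programming algorithm. Accept with probability $\omega(c,b)$. This is a probability, since $\sum\omega=\sum_zg_y(z)\le1$.
- *Attempt a "yes".* Draw $(\mathbf x,z)$ uniformly from $\Gamma$. Run a copy of $A$ on $\mathbf x$ with fresh coins, obtaining $y$. Accept with probability $\nu(z)1_{z=y}/(q-1)$.

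An accepted attempt becomes the next round, with the coins used by the copy and the indicated feedback. A rejected attempt is discarded. The stopping conditions are those of the game.

Consider a "no" attempt, and condition on $\mathbf x$ and the coins. With $\chi$-samples, $\mathbf x$ is uniform and independent of $c$ and the noise $e$, and $b=\mathbf a\cdot\mathbf x-ce$. So, for each fixed $\mathbf a$, the acceptance probability is

$$\frac1{q-1}\sum_{c\ne0}\sum_e\chi(e)\,\omega(c,\mathbf a\cdot\mathbf x-ce)=\frac{g_y(\mathbf a\cdot\mathbf x)}{q-1}.$$

With uniform samples, $\mathbf x$, $c$ and $b$ are independent and uniform, so it is $\frac1{q(q-1)}\sum_zg_y(z)$. In both cases it equals

$$\frac{\mathbf E\big(\nu(z)1_{z\ne y}\mid\mathbf x\big)}{q-1},\qquad\text{for }(\mathbf x,z)\text{ uniform on }\Lambda.$$

Therefore, if the "yes" attempts drew from $\Lambda$ in place of $\Gamma$, every trial would produce each triple of instance, coins and feedback with exactly the probability that it has in the game.

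It remains to bound the effect of this replacement. A "yes" attempt is a test in the sense of Lemma 6, with

$$\phi(\mathbf x,z)=\frac{\nu(z)\,\mathbf{Pr}(A\text{ predicts }z\text{ on }\mathbf x)}{q-1}.$$

When a point is shown, the observer can draw the coins from their conditional distribution. Given $\Lambda$, it can carry out the "no" attempts without knowing $\Gamma$. Applying Lemma 6 with $D=n-d$, the total distance is at most $2Qq^{-d/2}+q^{-d}\le3Qq^{-d/2}$. ∎

We can now turn a rule into a learning lower bound. Given $\epsilon\in(0,1)$ and $T\le n^{O(1)}$, choose a rational constant $\gamma\in(0,1/4)$ small enough that

$$\frac{1-\epsilon}{(1-4\gamma)(1-2\gamma)}+\gamma\le1-\frac{2\epsilon}3, \tag{3}$$

and set

$$\rho=(1-4\gamma)\,q\log q,\qquad Q=\lceil2q^2T\log n\rceil.$$

Call a rule *expensive* if there is an integer $h\le n$ such that, for every state and every $\mathbf x$,

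$$\mathbf{Pr}(\hat y=z)\le\frac{\mathbf E(\min\{C,h\})}{\rho}. \tag{4}$$

Here $\hat y$ is the prediction of $A$, $C$ is the number of coins it tosses in the round, and $z\sim\nu$ is independent of those coins.

**Lemma 8** *Suppose that $n^{\Omega(1)}\le d\le\gamma n$, and that the probabilities of $\chi$ are rationals of polynomial length. Suppose also that*

*(i) circuits of size polynomial in $n$ distinguish $Q$ $\chi$-samples in dimension $d$ from uniform pairs only with advantage $o(1)$, and*

*(ii) for all large $n$, $A$ has a rule that is $\chi$-compatible and expensive.*

*Then, for all large $n$, if the coin bound $R$ of $A$ is at most $(1-\epsilon)nq\log q$, some adversary stalls $A$ for $T$ rounds with probability at least $\epsilon/2$.*

**Proof:** Let $J=n-2d$. By Lemma 7 and (i), every polynomial-time function of the transcript with values in $[0,1]$ has the same expectation in the real and ideal games, up to $o(1)$.

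Let $B=\lceil nq\log q/\gamma\rceil$. Call a round *early* if fewer than $B$ coins were tossed before it. Let $N$ count the correct predictions in early rounds, and let $Z$ be the smaller of $2B$ and the total number of coins. Since $h\le B$, the sum of $\min\{C,h\}$ over early rounds is at most $Z$.

In a round of the ideal game, given the past and $\mathbf x$, the label $z$ has distribution $\nu$ and is independent of the new coins. Summing (4) over early rounds gives $\rho\,\mathbf E(N)\le\mathbf E(Z)$ in that game.

Both $N/n$ and $Z/(2B)$ lie in $[0,1]$, and $B=O(\rho n)$. Hence, in the real game,

$$\mathbf E(N)\le\frac{\mathbf E(Z)}\rho+o(n)\le\frac R\rho+o(n).$$

By Markov's inequality, the real game uses $B$ or more coins with probability at most $R/B\le\gamma$. If it uses fewer and reaches $J$ correct predictions, then $N=J$. So, by (3),

$$\mathbf{Pr}(J\text{ correct predictions})\le\frac R{\rho J}+\gamma+o(1)\le1-\frac{2\epsilon}3+o(1).$$

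Each trial of the ideal game produces a round with probability $1/(2q(q-1))$. By Markov's inequality, that game runs out of trials before meeting another stopping condition with probability at most $1/\log n$. The corresponding probability in the real game is thus $o(1)$.

For large $n$, the real game therefore lasts $T$ rounds with fewer than $J\le n$ correct predictions with probability at least $\epsilon/2$. Some fixed $\mathbf a$ does at least as well as the average. ∎

We need two rules. The first keeps the label away from every prediction that can be made with few coins.

**Lemma 9** *Suppose that $q\to\infty$ and that $\chi$ is supported on at most $3q^\gamma$ points. For all large $n$, $A$ has a rule that is $\chi$-compatible and expensive.*

**Proof:** Let $h=\lfloor(1-3\gamma)\log q\rfloor$. Let $H$ be the set of predictions that $A$ can make on $\mathbf x$ using at most $h$ coins. Trying all strings of $h$ bits finds $H$ in polynomial time and shows that $|H|\le2^h\le q^{1-3\gamma}$. Let $\nu$ be uniform on $\mathbb F\setminus H$.

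Each $g_y$ is a multiple of the indicator of $\mathbb F\setminus(H\cup\{y\})$. For large $n$ we have $9q^{2\gamma}(q^{1-3\gamma}+1)<q-1$, so Lemma 4 gives compatibility. A correct prediction requires $C>h$, and so

$$\mathbf{Pr}(\hat y=z)\le\frac{\mathbf{Pr}(C>h)}{q-2^h}\le\frac{\mathbf E(\min\{C,h\})}{h(q-2^h)}.$$

For large $n$, $h(q-2^h)\ge\rho$. ∎

The second rule puts most of the mass on a label that the algorithm seldom predicts.

**Lemma 10** *Fix $q=2^r\ge4$. Suppose that $\chi(0)=1-o(1)$ and that $\chi(\zeta)=0$ for some $\zeta\ne0$. For all large $n$, $A$ has a rule that is $\chi$-compatible and expensive.*

**Proof:** If $A$ predicts $y$ on $\mathbf x$ without tossing a coin, let $\nu$ be uniform on $\mathbb F\setminus\{y\}$. Then both sides of (4) are zero.

Otherwise, let $h=\lceil qr/\gamma\rceil$, which is a constant. Let $\pi(y)$ be the probability that $A$ tosses at most $h$ coins and predicts $y$, and let $z^*$ minimize $\pi$. Let $\nu$ choose $z^*$ with probability $1-\gamma/r$ and a uniform element of $\mathbb F$ with probability $\gamma/r$.

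In both cases, for each possible prediction $y$, the function $g_y$ takes values in $[\gamma/(qr),1]$ away from $y$. Lemma 5 gives compatibility.

To check (4) in the second case, let $\bar C=\mathbf E(\min\{C,h\})$, so that $\bar C\ge1$. Let $y'=\hat y$ if $C\le h$, and let $y'=0$ otherwise. This variable is generated with $\bar C$ fair coins in expectation, so its entropy is at most $\bar C$. Its distribution is a mixture giving weight $q\pi(z^*)$ to the uniform distribution. By concavity, its entropy is at least $qr\pi(z^*)$. Thus

$$\mathbf{Pr}(\hat y=z)\le\pi(z^*)+\mathbf{Pr}(C>h)+\frac\gamma{qr}\le\bar C\left(\frac1{qr}+\frac1h+\frac\gamma{qr}\right)\le\frac{(1+2\gamma)\bar C}{qr}\le\frac{\bar C}\rho.$$

∎

## 4. Upper bounds

The matching algorithms are simple and need no hardness assumption.

**Lemma 11** *If $q=2^r$, a polynomial-time algorithm for $F_L(q,n)$ has coin bound at most $nqr$ and mistake bound at most $n(q-1)$. If $q\to\infty$, one has coin bound $(1+o(1))nq\log q$ and mistake bound $(1+o(1))nq$.*

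**Proof:** When $\mathbf x_t$ lies in the span of the instances whose labels have been confirmed, compute its label by linearity. Otherwise, guess. Each correct guess enlarges the span, so at most $n$ guesses are correct. If every label is guessed with probability at least $\theta$, the expected number of guesses is therefore at most $n/\theta$.

For $q=2^r$, use $r$ coins per guess. Then $\theta=1/q$, and each guess is wrong with probability $1-1/q$.

In general, use $\ell=\lceil\log q+\log\log q\rceil$ coins per guess, and divide the $2^\ell$ outcomes among the labels as evenly as possible. Then we may take $\theta=1/q-2^{-\ell}=(1-o(1))/q$. ∎

**Lemma 12** *For fixed $q=2^r$, a deterministic polynomial-time algorithm for $F_L(q,n)$ makes at most $(n+1)^r$ mistakes.*

**Proof:** For each $\mathbf x$ and $y$, define a polynomial in the variables $a_1,\dots,a_n$ by

$$I_{\mathbf x,y}(\mathbf a)=1-(\mathbf a\cdot\mathbf x-y)^{q-1}=1-\prod_{j=0}^{r-1}\Big(\sum_ia_i^{2^j}x_i^{2^j}-y^{2^j}\Big).$$

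Its value is 1 if $\mathbf a\cdot\mathbf x=y$, and 0 otherwise. All of these polynomials lie in the span of a fixed set of at most $(n+1)^r$ monomials. Moreover, $\sum_yI_{\mathbf x,y}=1$ as a polynomial. Indeed, $\sum_y(1-(X-y)^{q-1})$ has degree less than $q$ and equals 1 everywhere on $\mathbb F$.

The algorithm maintains the span $U$ of the polynomials $I_{\mathbf x_t,\hat y_t}$ from its mistaken rounds. Every member of $U$ vanishes at the target, so $1\notin U$. Hence, for any new $\mathbf x$, some $y$ has $I_{\mathbf x,y}\notin U$. The algorithm finds such a $y$ by Gaussian elimination and predicts it. Each mistake increases $\dim U$. ∎

## 5. Putting it together

The upper bounds in Theorems 1 and 2 are Lemmas 11 and 12. For the lower bounds, it suffices to choose $d$ and $\chi$ satisfying Lemma 8. In each case, $n\le d^{O(1)}$. A distinguisher that succeeded for infinitely many $n$ would then violate the relevant assumption, after keeping one $n$ for each $d$.

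**Proof (of Theorem 1(a)):** Take $\gamma$ small enough that $q^\gamma=o(n)$ as well as (3) holds, and let $d=\lfloor q^\gamma\rfloor$. Then $d^3\le q\le d^{O(1)}$.

Obtain $\chi$ by conditioning the LWE noise to lie in $\{-d,\dots,d\}$ and rounding its probabilities to multiples of $2^{-n}$ that sum to 1. This changes the distribution of $Q$ samples by at most $Q2^{-\Omega(d)}=o(1)$, so (i) holds. The support has at most $3q^\gamma$ points, so Lemma 9 gives (ii). ∎

For $q=2^r$, let $d=\lfloor\gamma n\rfloor$ and $\eta=1/\lceil d^\alpha\rceil$. Fix a basis $\zeta_1,\dots,\zeta_r$ of $\mathbb F$ over $GF(2)$. Let $\chi_0$ be the distribution of $\sum_ie_i\zeta_i$, where the $e_i$ are independent bits, each equal to 1 with probability $\eta$.

Under LPN($\alpha$), $\chi_0$-samples are pseudorandom. To see this, choose a uniform $\mathbf s'\in\mathbb F^d$ once. Map each group of $r$ binary pairs $(\mathbf u_i,v_i)$ to

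$$\mathbf u=\sum_i\zeta_i\mathbf u_i,\qquad v=\sum_i\zeta_iv_i+\mathbf s'\cdot\mathbf u.$$

LPN samples with secret $\mathbf s$ become $\chi_0$-samples with the uniform secret $\mathbf s+\mathbf s'$. Uniform pairs remain uniform.

**Proof (of Theorem 1(b)):** Let $\chi$ be $\chi_0$ conditioned on at most $j$ of the $e_i$ being 1. This changes the distribution of $Q$ samples by at most $Q(r\eta)^{j+1}$. Since $r=O(\log n)$, this is $o(1)$ for a large enough constant $j$, and (i) holds. The support has at most $(r+1)^j$ points. As $r\to\infty$, this is eventually less than $q^\gamma$, so Lemma 9 gives (ii). ∎

In both cases, the mistake bound is at least $(\epsilon/2)(T-n)$. Since $\epsilon$ and the polynomial $T$ were arbitrary, the claim about polynomial mistake bounds in Theorem 1 follows.

**Proof (of Theorem 2):** Let $T=\lfloor n^{r-\delta}\rfloor$, and choose $\alpha<1$ with $\alpha r>r-\delta$. Let $\chi$ be $\chi_0$ conditioned on the $e_i$ not all being 1. This changes the distribution of $Q$ samples by at most

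$$Q\eta^r=O(n^{r-\delta-\alpha r}\log n)=o(1),$$

so (i) holds. We have $\chi(0)\ge1-r\eta$ and $\chi(\zeta_1+\dots+\zeta_r)=0$, so Lemma 10 gives (ii). ∎

**Proof (of Corollary 3):** Let $q$ be a prime between $n$ and $2n$, and regard $\mathbf a$ and $\mathbf x$ as vectors in $\{0,\dots,q-1\}^n$. Label $\mathbf x$ with the *integer* $\mathbf a\cdot\mathbf x$, which lies in $\{0,\dots,n(q-1)^2\}$.

The quantity $\frac12-(\mathbf a\cdot\mathbf x-y)^2$ equals $\frac12$ when $y$ is the label, and is at most $-\frac12$ otherwise. It is linear in the features $(1,\mathbf x,\mathbf x\otimes\mathbf x)$. The features and coefficients are polynomially bounded. After scaling, the examples are therefore strongly separable with margin $n^{-O(1)}$.

Suppose that $A$ is a deterministic algorithm with the stated polynomial bounds. To learn $F_L(q,n)$, give $A$ the scaled features and predict its output mod $q$. If this prediction is wrong, then the output of $A$ was also wrong, so tell $A$ "no". If it is right, return $A$ to its state before the round.

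The retained rounds form a legal run of $A$ consisting entirely of mistakes, so there are polynomially many. This gives a polynomial-time algorithm for $F_L(q,n)$ with a polynomial mistake bound and no coins, contradicting Theorem 1(a). ∎

## 6. Two open problems

Our adversary sees the algorithm's past coins. Does Theorem 1 remain true against a computationally unbounded adversary who sees only the past predictions? The natural rule would then depend on the posterior distribution of the coins, which our simulator cannot compute.

For $q=3$, the argument of Lemma 12 gives a deterministic polynomial-time mistake bound of $O(n^2)$. Can a matching lower bound be based on a standard assumption?

## Appendix A. Proof of Lemma 4

Translating $\chi$ does not change the family $\{\chi_{c,b}\}$, so we may assume that $\theta=\chi(0)\ge1/K$. Let $\beta=(1-\theta)/(q-1)$ and $\lambda=\theta-\beta$. For any $b$, the average of $\chi_{c,b}$ over $c\ne0$ gives mass $\theta$ to $b$ and mass $\beta$ to every other point.

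For $b\notin S$, call $c$ *good for $b$* if $\chi_{c,b}$ gives no mass to $S$. Any other $c$ solves $b+ce=s$ for some $s\in S$ and some nonzero $e$ in the support of $\chi$. So at most $(K-1)|S|$ values of $c$ are not good. Define

$$P_b=\frac1{q-1}\sum_{c\text{ good for }b}\chi_{c,b}.$$

Each $P_b$ is $\chi$-representable and vanishes on $S$. View these functions as the rows of a square matrix $P$ indexed by $\mathbb F\setminus S$. Then

$$P=\lambda I+\beta\mathbf 1\mathbf 1^{\top}-\Delta,$$

where $\Delta$ is entrywise nonnegative. Each row sum of $\Delta$ is at most

$$\frac{(K-1)|S|}{q-1}\le\frac{K|S|-1}{q-1}<\frac1K-\frac1{q-1}\le\lambda.$$

The series $\mu=\mathbf 1^\top\sum_{j\ge0}(\Delta/\lambda)^j$ therefore converges to a nonnegative row vector. It satisfies $\mu(\lambda I-\Delta)=\lambda\mathbf 1^\top$, so

$$\mu P=(\lambda+\beta\,\mu\mathbf 1)\,\mathbf 1^\top.$$

Thus $\sum_b\mu_bP_b$ is a positive constant on $\mathbb F\setminus S$ and zero on $S$. Dividing by that constant gives the indicator. ∎

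## Appendix B. Proof of Lemma 6

We may fix the observer's own randomness. Let $\xi=q^{-(D-J)}$. Define a joint distribution $\mathcal L_i$ of a view and a subspace as follows. Run $i$ tests with points from $\Lambda$, doing nothing after the observer stops. Then choose $\Gamma$ uniformly among the $D$-dimensional subspaces that contain all the points shown.

We claim that starting from $\mathcal L_i$ and running one test with a point from $\Gamma$ gives a distribution within $2\sqrt\xi$ of $\mathcal L_{i+1}$. Since $\Gamma$ is uniform under $\mathcal L_0$, the lemma follows by induction and the triangle inequality.

Fix a view at which the observer has not stopped, and let $V$ be the span of the points shown, so that $\dim V\le J-1$. We bound separately the contributions of the two kinds of outcome.

*A point is shown.* Compare two ways to generate $(\Gamma,w)$. In the first, choose $\Gamma\supseteq V$ and then $w\in\Gamma$. In the second, choose $w\in\Lambda$ and then $\Gamma\supseteq V\cup\{w\}$. All choices are uniform. By symmetry, the two distributions agree conditioned on $w\in V$, and they agree conditioned on $w\notin V$. In both, $\mathbf{Pr}(w\in V)\le\xi$. So these outcomes contribute at most $\xi$ to the total variation distance.

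*Nothing is shown.* Write $\phi(\Gamma)$ and $\phi(\Lambda)$ for the averages of $\phi$ over the two spaces. These outcomes contribute $\frac12\mathbf E|\phi(\Gamma)-\phi(\Lambda)|$, where $\Gamma\supseteq V$ is uniform.

Draw two points $w,w'$ independently, either both from $\Gamma$ or both from $\Lambda$. In either case, they are linearly dependent modulo $V$ with probability at most $2\xi$. Conditioned on being linearly independent modulo $V$, they are uniform among all such pairs in $\Lambda$. So the two distributions of $(w,w')$ are within total variation distance $2\xi$.

Let $\psi=\phi-\phi(\Lambda)$. Then $|\psi|\le1$, and $\psi(w)\psi(w')$ has mean zero for points from $\Lambda$. For points from $\Gamma$, it follows that

$$\mathbf E\big((\phi(\Gamma)-\phi(\Lambda))^2\big)=\mathbf E\big(\psi(w)\psi(w')\big)\le4\xi.$$

By the Cauchy–Schwarz inequality, these outcomes contribute at most $\sqrt\xi$. The total is at most $\xi+\sqrt\xi\le2\sqrt\xi$, as claimed. ∎
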